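\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\x}{\mathbf{x}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\fL}{\mathfrak{L}}

\title{A Lyapunov proof of the PAC bound for continuous\\ Linear Parameter-Varying systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the Probably Approximately Correct (PAC) bound of R\'acz, Petreczky and Dar\'oczy for continuous-time Linear Parameter-Varying (LPV) systems. Its known proofs expand the output in a Volterra series and embed the systems and the data in an infinite-dimensional Hilbert space. We replace this construction by one differential inequality in the state space, obtained by completing a square. This gives the full theorem, with no dependence on the integration time and no loss in the constants.
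\end{abstract}

\section{Introduction}

In this paper we study generalization for LPV systems, that is, linear ODEs whose coefficients are modulated by $n_p$ scheduling signals. The main result of \citet[Theorem 4.3]{racz23} says that a family of such systems with bounded weighted $H_2$ norm has a generalization gap of order $1/\sqrt N$ on $N$ samples, however long the trajectories are.

Our contribution is a simpler proof of this result, which is Theorem~\ref{main} below. We run a system on all $N$ samples, add the $N$ states with random signs, and measure the sum by a quadratic Lyapunov function. Let $f(t)$ be the expected maximum of this quantity over the family. A scheduling signal multiplies each sign by a number in $[-1,1]$, and by convexity this cannot increase the expectation. Each scheduling signal therefore adds at most $f$ to the derivative of $f$, while the weight $\lambda\ge n_p$ of the norm subtracts $\lambda f$:
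\[
  \dot f\le (n_p-\lambda)f+(n_p+1)\cdot(\text{total input power}).
\]
Integrating this inequality bounds both the Rademacher complexity and the size of the outputs. As in the original proof, a textbook theorem then gives the PAC bound.

\section{Related results}

The proof of \citet{racz23} was streamlined in \citet{racz24}, which is the simplest version we know. Both papers derive a Volterra expansion of the output and build a Hilbert space of multi-indexed sequences of functions. They map the system and the data into this space, estimate the norms of the two images, and apply the Rademacher bound for linear classes. We need none of these steps. Series expansions also underlie the bounds for neural ODEs in \citet{fermanian21} and \citet{hanson24}.

The ingredients of our argument are known separately. The Gramian formula for the $H_2$ norm of a bilinear system is due to \citet{zhang02}, and Lemma~\ref{gramian} is a finite-horizon form of it. Quadratic forms in an inverse Gramian are a standard tool for estimating reachable states \citep{boyd94,benner11}. The closest argument is that of \citet[Theorem 4.1]{redmann21}, who bounds a single output of a single bilinear system by its $H_2$ norm, using a differential Lyapunov equation and a matrix Gronwall lemma. The case $N=1$ of Lemma~\ref{rademacher} is an LPV analogue of that bound. Our convexity step is Kahane's contraction principle, with its usual proof \citep[Theorem 4.4]{ledoux91}. Following a Rademacher average through layers or along a flow is also an established idea, see e.g.\ \citet{golowich18}, \citet{e22} and \citet{huang26}. What we add is a dissipation inequality for signed sums of trajectories, in a form that survives maximization over the hypothesis class.

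\section{Problem statement}

Fix $T>0$ and put $p_0\equiv1$. An LPV system $\Sigma=(A_i,B_i,C_i)_{i=0}^{n_p}$ is given by
\begin{equation}\label{system}
\begin{aligned}
  \dot\x(t)&=\sum_{i=0}^{n_p}p_i(t)\big(A_i\x(t)+B_i\uu(t)\big),\qquad \x(0)=0,\\
  y_\Sigma(\uu,\p)(t)&=\sum_{i=0}^{n_p}p_i(t)\,C_i\x(t),
\end{aligned}
\end{equation}
where $A_i\in\mathbb R^{n_x\times n_x}$, $B_i\in\mathbb R^{n_x\times n_{in}}$ and $C_i\in\mathbb R^{1\times n_x}$. The input $\uu$ and the scheduling signal $\p=(p_1,\dots,p_{n_p})$ are piecewise continuous on $[0,T]$, and the state $\x$ is absolutely continuous. As in \citet[Remark 3.2]{racz23}, an affine term is absorbed into $\uu$ as a constant coordinate. We fix a family $\fL$ of such systems and a real weight $\lambda$.

\begin{assumption}\label{ass:p}
All scheduling signals take values in $[-1,1]^{n_p}$, and $\lambda\ge n_p$.
\end{assumption}

For a word $\ii=(i_1,\dots,i_k)$ over $\{1,\dots,n_p\}$ and times $0\le\tau_1\le\dots\le\tau_k\le t$, let
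\[
  \Psi_\ii(t,\tau)=e^{A_0(t-\tau_k)}A_{i_k}e^{A_0(\tau_k-\tau_{k-1})}\cdots A_{i_1}e^{A_0\tau_1}.
\]
We write $\sum_\ii\int d\tau$ for the sum over all words of the integral over these times. The empty word contributes $\Psi_\emptyset=e^{A_0t}$, with no integration. The \emph{weighted $H_2$ norm} of \citet{racz23,racz24} is defined by
\begin{equation}\label{norm}
  \norm{\Sigma}_{\lambda,H_2}^2=\sum_{q,r=0}^{n_p}\int_0^\infty e^{\lambda t}\sum_\ii\int\norm{C_q\Psi_\ii(t,\tau)B_r}_2^2\,d\tau\,dt .
\end{equation}
We use this definition only through its classical description by a Gramian.

\begin{lemma}\label{gramian}
If $\norm{\Sigma}_{\lambda,H_2}<c$, then the equation
\begin{equation}\label{lyap}
  \dot P=A_0P+PA_0^\top+\lambda P+\sum_{i=1}^{n_p}A_iPA_i^\top+\sum_{i=0}^{n_p}B_iB_i^\top
\end{equation}
has a symmetric solution $P(t)\succ0$ on $[0,T]$ with $\sum_{i=0}^{n_p}C_iP(T)C_i^\top\le c^2$.
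\end{lemma}

The short verification is in Appendix~\ref{app}.

We now turn to the learning problem. Let $S=\{(\uu^j,\p^j,y^j)\}_{j=1}^N$ consist of independent copies of a random triple $(\uu,\p,y)$ with $y\in\mathbb R$. For a loss $\ell:\mathbb R\times\mathbb R\to\mathbb R$, the true and the empirical risks are
\[
  \mathcal L(\Sigma)=\E\,\ell\big(y_\Sigma(\uu,\p)(T),y\big),\qquad
  \mathcal L_N(\Sigma)=\frac1N\sum_{j=1}^N\ell\big(y_\Sigma(\uu^j,\p^j)(T),y^j\big).
\]
The output is continuous in the system matrices. The suprema over $\fL$ below can thus be taken over a countable dense subfamily, and are measurable.

\begin{assumption}\label{ass:loss}
The loss is $K_\ell$-Lipschitz in its first argument, and $\ell(y,y)=0$ for all $y$.
\end{assumption}

\begin{assumption}\label{ass:bounds}
We have $\norm{\Sigma}_{\lambda,H_2}\le c_1$ for all $\Sigma\in\fL$. Almost surely, $\norm{\uu}_{L_2([0,T])}\le L_\uu$ and $|y|\le c_2$.
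\end{assumption}

\begin{remark}
These assumptions are all among those of \citet{racz23}. That paper also imposes a pointwise bound on $\uu$ and a matrix inequality expressing stability. We use neither. The role of the matrix inequality is to make \eqref{norm} finite, which Assumption~\ref{ass:bounds} already requires (see Remark~\ref{rem:Q}).
\end{remark}

\section{Rademacher complexity of LPVs}

We begin with the one result that we take from learning theory.

\begin{definition}
Let $\sigma$ be uniformly distributed on $\{-1,1\}^N$. The Rademacher complexity of a set $F\subset\mathbb R^N$ is $R(F)=\frac1N\E_\sigma\sup_{a\in F}\sum_{j=1}^N\sigma_ja_j$.
\end{definition}

\begin{theorem}[{\citealp[Theorem 26.5(1) and Lemma 26.9]{shalev14}}]\label{pac}
Let
\[
  F_S=\big\{\big(y_\Sigma(\uu^j,\p^j)(T)\big)_{j=1}^N:\Sigma\in\fL\big\}.
\]
Suppose that $\ell$ is $K_\ell$-Lipschitz in its first argument and that, almost surely, $|\ell(y_\Sigma(\uu,\p)(T),y)|\le\beta$ for all $\Sigma\in\fL$. Then for $\delta\in(0,1)$, with probability at least $1-\delta$, every $\Sigma\in\fL$ satisfies
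\[
  \mathcal L(\Sigma)-\mathcal L_N(\Sigma)\le 2K_\ell\,\E_S R(F_S)+\beta\sqrt{\frac{2\log(2/\delta)}{N}} .
\]
\end{theorem}

The main theorem reads as follows.

\begin{theorem}\label{main}
Let Assumptions \ref{ass:p}, \ref{ass:loss} and \ref{ass:bounds} hold, and put
\[
  M=(n_p+1)c_1L_\uu,\qquad c_3=2K_\ell\max\{c_2,M\}.
\]
Then for every $\delta\in(0,1)$,
\[
  \mathbb P_S\Big(\forall\,\Sigma\in\fL:\ \mathcal L(\Sigma)-\mathcal L_N(\Sigma)\le\frac{c_3}{\sqrt N}\big(1+\sqrt{2\log(2/\delta)}\big)\Big)\ge1-\delta .
\]
\end{theorem}

This implies Theorem 4.3 of \citet{racz23}, which has the same $c_3$ and the larger factor $2+\sqrt{2\log(4/\delta)}$. The small gain is a matter of bookkeeping and of using the expected Rademacher complexity in Theorem~\ref{pac}.

\subsection*{Proof of Theorem \ref{main}}

Fix $N$ pairs $(\uu^j,\p^j)$ with $\norm{\uu^j}_{L_2([0,T])}\le L_\uu$. Let $U(t)$ be the matrix with columns $\uu^1(t),\dots,\uu^N(t)$, and let
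\[
  D_i(t)=\operatorname{diag}\big(p_i^1(t),\dots,p_i^N(t)\big),\qquad\text{so that } D_0=I .
\]
These matrices do not depend on the system. For $\Sigma\in\fL$, let the columns of $X(t)$ be the $N$ corresponding states. Then \eqref{system} becomes
\begin{equation}\label{stack}
  \dot X=\sum_{i=0}^{n_p}(A_iX+B_iU)D_i,\qquad X(0)=0 .
\end{equation}
Fix $c>c_1$, take for each $\Sigma$ the matrix function $P$ of Lemma~\ref{gramian}, and define
\[
  V_\Sigma(t,\alpha)=\big(X(t)\alpha\big)^\top P(t)^{-1}X(t)\alpha,\qquad\alpha\in\mathbb R^N .
\]
We omit the argument $t$ when it is clear. The first lemma is a dissipation inequality whose coefficients are the same for all systems.

\begin{lemma}\label{dissipation}
For every $\Sigma\in\fL$, every $\alpha\in\mathbb R^N$ and almost every $t$,
\begin{equation}\label{diss}
  \dot V_\Sigma(\alpha)\le-\lambda V_\Sigma(\alpha)+\sum_{i=1}^{n_p}V_\Sigma(D_i\alpha)+\sum_{i=0}^{n_p}\norm{UD_i\alpha}_2^2 .
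\end{equation}
\end{lemma}

\begin{proof}
Put $w=P^{-1}X\alpha$. Then $V_\Sigma(\alpha)=w^\top Pw$ and $\dot V_\Sigma(\alpha)=2w^\top\dot X\alpha-w^\top\dot Pw$. Insert \eqref{stack} and \eqref{lyap}. The terms containing $A_0$ cancel because $X\alpha=Pw$, which leaves
\begin{align*}
  \dot V_\Sigma(\alpha)=-\lambda V_\Sigma(\alpha)
  &+\sum_{i=1}^{n_p}\big(2w^\top A_iXD_i\alpha-w^\top A_iPA_i^\top w\big)\\
  &+\sum_{i=0}^{n_p}\big(2w^\top B_iUD_i\alpha-w^\top B_iB_i^\top w\big).
\end{align*}
For $Z\succ0$, completing the square gives $2a^\top b-a^\top Za\le b^\top Z^{-1}b$. Apply this with $(a,b,Z)=(A_i^\top w,XD_i\alpha,P)$ in the first sum and with $(a,b,Z)=(B_i^\top w,UD_i\alpha,I)$ in the second.
\end{proof}

Next we maximize over the systems and average over the signs.

\begin{lemma}\label{rademacher}
We have
\[
  \E_\sigma\sup_{\Sigma\in\fL}\Big(\sum_{j=1}^N\sigma_j\,y_\Sigma(\uu^j,\p^j)(T)\Big)^2\le NM^2 .
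\]
\end{lemma}

\begin{proof}
Since $\sigma$ takes finitely many values, the left side is the supremum of the same expression over finite subfamilies. So we may assume that $\fL$ is finite. Let
\[
  W(t,\alpha)=\max_{\Sigma\in\fL}V_\Sigma(t,\alpha),\qquad f(t)=\E_\sigma W(t,\sigma).
\]
The function $d\mapsto\E_\sigma W(t,\operatorname{diag}(d)\sigma)$ is convex. It equals $f(t)$ at each vertex of the cube $[-1,1]^N$, because there $\operatorname{diag}(d)\sigma$ has the same law as $\sigma$. Hence
\begin{equation}\label{convex}
  \E_\sigma W\big(t,D_i(t)\sigma\big)\le f(t),\qquad i=0,\dots,n_p .
\end{equation}

As a finite maximum, $W(\cdot,\sigma)$ is absolutely continuous. At almost every $t$ it has the same derivative as any $V_\Sigma(\cdot,\sigma)$ that attains the maximum at $t$, since $W-V_\Sigma$ has a minimum there. As $V_\Sigma(D_i\sigma)\le W(D_i\sigma)$, inequality \eqref{diss} with $\alpha=\sigma$ therefore holds for $W$ as well. Take its expectation, and use \eqref{convex} together with $\E_\sigma\norm{UD_i\sigma}_2^2=\sum_j(p_i^j)^2\norm{\uu^j}_2^2$. This gives
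\[
  \dot f(t)\le(n_p-\lambda)f(t)+(n_p+1)\sum_{j=1}^N\norm{\uu^j(t)}_2^2 .
\]
Since $\lambda\ge n_p$, $f\ge0$ and $f(0)=0$, we obtain $f(T)\le(n_p+1)NL_\uu^2$.

At time $T$, the Cauchy--Schwarz inequality and Lemma~\ref{gramian} give, for every $\Sigma\in\fL$,
\begin{align*}
  \Big(\sum_{j=1}^N\sigma_j\,y_\Sigma(\uu^j,\p^j)(T)\Big)^2
  &=\Big(\sum_{i=0}^{n_p}\big(C_iP^{1/2}\big)\big(P^{-1/2}XD_i\sigma\big)\Big)^2\\
  &\le\Big(\sum_{i=0}^{n_p}C_iPC_i^\top\Big)\sum_{i=0}^{n_p}V_\Sigma(D_i\sigma)
  \le c^2\sum_{i=0}^{n_p}W(D_i\sigma).
\end{align*}
The last expression does not depend on $\Sigma$. By \eqref{convex} its expectation is at most $c^2(n_p+1)f(T)\le Nc^2(n_p+1)^2L_\uu^2$. Now let $c\downarrow c_1$.
\end{proof}

This lemma supplies both quantities needed in Theorem~\ref{pac}.

\begin{proof}[Proof of Theorem \ref{main}]
Lemma~\ref{rademacher} and Jensen's inequality give $R(F_S)\le M/\sqrt N$ almost surely. The same lemma with $N=1$ gives $|y_\Sigma(\uu,\p)(T)|\le M$ for all $\Sigma\in\fL$, almost surely. Hence
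\[
  \big|\ell\big(y_\Sigma(\uu,\p)(T),y\big)\big|\le K_\ell\,\big|y_\Sigma(\uu,\p)(T)-y\big|\le K_\ell(M+c_2)\le c_3 .
\]
Apply Theorem~\ref{pac} with $\beta=c_3$, and note that $2K_\ell M\le c_3$.
\end{proof}

\section{Discussion}

We obtained the PAC bound for LPV systems directly from the state equation, without representing its solutions. The only series that appears is the one defining the $H_2$ norm, and it never meets the data. The bound is independent of $T$ because the coefficient $n_p-\lambda$ in one scalar differential inequality is not positive. As in the original theorem, the scheduling signal is part of the data, and step \eqref{convex} relies on this. Scheduling signals that depend on the hypothesis, such as those of neural ODEs, need a further argument and are not treated here.

\appendix

\section{Proof of Lemma \ref{gramian}}\label{app}

On symmetric matrices, consider the linear maps
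\[
  \G_0(Z)=A_0Z+ZA_0^\top+\lambda Z,\qquad \G_1(Z)=\sum_{i=1}^{n_p}A_iZA_i^\top,\qquad \G=\G_0+\G_1 .
\]
With $H=\sum_{i=0}^{n_p}B_iB_i^\top$, equation \eqref{lyap} reads $\dot P=\G(P)+H$. For each $\varepsilon>0$ it has the solution
\[
  P(t)=\varepsilon\,e^{t\G}(I)+\int_0^te^{s\G}(H)\,ds .
\]
Substitute the variation of constants formula $e^{t\G}=e^{t\G_0}+\int_0^te^{(t-\tau)\G_0}\G_1e^{\tau\G}\,d\tau$ into itself repeatedly. The $k$th remainder has norm at most $e^{t(\norm{\G_0}+\norm{\G_1})}(t\norm{\G_1})^k/k!$, which tends to $0$. Since $e^{t\G_0}(Z)=e^{\lambda t}e^{A_0t}Ze^{A_0^\top t}$, we get the usual Dyson formula
\[
  e^{t\G}(Z)=e^{\lambda t}\sum_\ii\int\Psi_\ii(t,\tau)\,Z\,\Psi_\ii(t,\tau)^\top d\tau .
\]
All terms are positive semidefinite when $Z\succeq0$, and the term of the empty word is positive definite when $Z=I$. Hence $P(t)\succ0$. Taking $Z=H$ turns \eqref{norm} into
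\begin{equation}\label{normG}
  \norm{\Sigma}_{\lambda,H_2}^2=\int_0^\infty\sum_{i=0}^{n_p}C_i\,e^{t\G}(H)\,C_i^\top dt ,
\end{equation}
with a nonnegative integrand. Therefore
\[
  \sum_{i=0}^{n_p}C_iP(T)C_i^\top\le\norm{\Sigma}_{\lambda,H_2}^2+\varepsilon\sum_{i=0}^{n_p}C_i\,e^{T\G}(I)\,C_i^\top ,
\]
which is at most $c^2$ for small $\varepsilon$. \qed

\begin{remark}\label{rem:Q}
The following is not needed for Theorem~\ref{main}, but it relates Assumption~\ref{ass:bounds} to stability. Suppose that $Q\succ0$ satisfies the stability condition as stated in \citet{racz24},
\[
  A_0^\top Q+QA_0+\sum_{i=1}^{n_p}A_i^\top QA_i+\sum_{i=0}^{n_p}C_i^\top C_i\prec-\lambda Q .
\]
Then the integrand of \eqref{normG} is at most $-\frac{d}{dt}\operatorname{trace}\big(Qe^{t\G}(H)\big)$, and so $\norm{\Sigma}_{\lambda,H_2}^2\le\sum_{i=0}^{n_p}\operatorname{trace}(B_i^\top QB_i)$. Thus Theorem~\ref{main} also holds when $c_1^2$ is taken to be a bound on these trace sums, which \citet[Lemma 3.5]{racz23} use to express the norm.
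\end{remark}

\end{document}
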